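\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\bOm}{\mathbf{\Omega}}
\newcommand{\bx}{\bar x}
\newcommand{\hN}{\widehat N}

\begin{document}

\title{About cyclic projections for uniformly regular collections of sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Kruger and Thao on local linear
convergence of cyclic projections in a Hilbert space. It rests on one
estimate of how much a projection onto one set can increase the distance to
another. The proof needs neither super-regularity nor any condition on the
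step lengths, and it gives a better rate.
\end{abstract}

\section{Introduction}

The speed at which projection algorithms find a common point of several sets
depends on how the sets meet. Two standard ways of quantifying this are
\emph{linear regularity} \cite{BauBor96} and the stronger \emph{uniform
regularity} \cite{Kru05,Kru09}, now usually called \emph{transversality}.
In a Hilbert space, the second property can be written as $\hat c<1$ for a
constant $\hat c$ defined through normal cones.

For two closed sets in a Euclidean space, Lewis et al.\
\cite[Section~5]{LewLukMal09} showed that, for every positive
$c\in(\hat c,1)$, alternating projections converge locally with rate
$\sqrt c$ if one set is \emph{super-regular}, and with rate $c$ if both are.
Drusvyatskiy et al.\ \cite{DruIofLew15} removed super-regularity by means of
slopes and an error bound theorem, obtaining any rate above $(1+\hat c)/2$.
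Their argument also applies under the weaker \emph{intrinsic transversality},
which is not treated here; see \cite{KruTha16,NolRon16} for related
conditions. The results on cyclic projections for $m$ sets by Dao and Phan
\cite{DaoPha19} and Luke et al.\ \cite{LukThaTam18} ask less of the
intersection than we do, but impose a regularity condition on every set.

Kruger and Thao \cite[Theorem~3]{KruTha13} extended the first result of Lewis
et al.\ to $m$ sets in a Hilbert space. Their theorem asserts that cyclic
projections converge locally with rate $\sqrt[m]{c}$ for
$c\in((m-1)\hat c,1)$, provided that the first set is super-regular and that,
in each cycle, the step leaving that set is the longest. Their argument
follows \cite{LewLukMal09}. It combines an angle estimate with a
super-regularity estimate to control one step per cycle, and handles the
other steps by comparing lengths.

This note proves that theorem by following the distance to a fixed set
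\emph{along the segment} from an iterate to the next. The direction of this
segment is the negative of a normal to another set, so the distance grows
with slope at most $\alpha$, where $\alpha$ is any nonnegative number above
$\hat c$. Hence every step is at most $\alpha$ times the sum of the preceding
$m-1$ steps, and convergence follows. All steps are treated alike, and the
two additional hypotheses disappear together with the parts of the argument
that used them. The rate improves to $c^{1/(m-1)}$. We also avoid a comparison
of steps which is used in \cite{KruTha13} but does not follow from the
hypotheses there when $m\ge3$ (Remark~\ref{R:gap}).

Bounding the growth of a distance function through proximal normals is a
standard technique in the theory of flow invariance; cf.\
\cite[Chapter~4]{ClaLedSteWol98}. Our contribution is its application to the
steps of a projection algorithm, which we have not seen elsewhere.

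Section~\ref{S2} recalls the regularity constants, Section~\ref{S3} contains
the distance estimate, and Section~\ref{S4} proves the theorem and its
consequences for alternating and averaged projections. Apart from elementary
Hilbert space geometry, the only fact used without proof is that a Lipschitz
function on an interval is differentiable almost everywhere and is the
integral of its derivative.

Throughout, $X$ is a real Hilbert space,
$\bOm=\{\Omega_1,\ldots,\Omega_m\}$ $(m\ge2)$ is a collection of closed
subsets of $X$, and $\bx\in\bigcap_{i=1}^m\Omega_i$. We write $B_\delta(x)$
and $U_\delta(x)$ for the closed and open balls of radius $\delta$ about $x$,
$d(x,\Omega)$ for the distance from $x$ to $\Omega$, and $P_\Omega(x)$ for
the (possibly empty) set of points of $\Omega$ nearest to $x$.

\section{Uniform regularity and angles between normals}\label{S2}

For a set $\Omega$ containing $\omega$ and $\bx$, the \emph{Fr\'echet normal
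cone} and the \emph{strict $\delta$-normal cone} are
\begin{gather*}
N_\Omega(\omega):=\{u\in X\mid \langle u,z-\omega\rangle\le o(\|z-\omega\|)
\text{ as } z\to\omega,\ z\in\Omega\},\\
\hN_\Omega(\bx,\delta):=\bigcup_{\omega\in\Omega\cap B_\delta(\bx)}
N_\Omega(\omega).
\end{gather*}
If $\omega\in P_\Omega(x)$, then
\begin{equation}\label{proj}
x-\omega\in N_\Omega(\omega),\qquad
\|\omega-x\|\le\|x-\bx\|,\qquad
\|\omega-\bx\|\le2\|x-\bx\|.
\end{equation}
Indeed, for $z\in\Omega$, the inequality $\|x-\omega\|^2\le\|x-z\|^2$ reads
$2\langle x-\omega,z-\omega\rangle\le\|z-\omega\|^2$, and the two estimates
hold because $\bx\in\Omega$.

As in \cite{KruTha13}, set
\begin{equation}\label{const}
\hat\eta:=\lim_{\delta\downarrow0}\,
\inf\Bigl\{\Bigl\|\sum_{i=1}^m u_i\Bigr\|\Bigm|
u_i\in\hN_{\Omega_i}(\bx,\delta),\ \sum_{i=1}^m\|u_i\|=1\Bigr\},
\qquad \hat c:=1-2\hat\eta^2,
\end{equation}
with $\inf\emptyset:=1$. These constants are denoted there by
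$\hat\eta[\bOm](\bx)$ and $\hat c[\bOm](\bx)$. The collection $\bOm$ is
\emph{uniformly regular} at $\bx$ exactly when $\hat\eta>0$, that is,
$\hat c<1$ \cite[Theorem~4]{Kru09}. We mention this only to explain the
terminology: the proofs use nothing but \eqref{const}.

The following observation is \cite[Lemma~1]{KruTha13}.

\begin{lemma}\label{L:angle}
For every $\alpha>\hat c$ there is a $\delta>0$ such that
\begin{equation}\label{angle}
-\langle u,v\rangle\le\alpha\|u\|\,\|v\|
\quad\text{for all } i\ne j,\
u\in\hN_{\Omega_i}(\bx,2\delta),\ v\in\hN_{\Omega_j}(\bx,2\delta).
\end{equation}
\end{lemma}

\begin{proof}
By homogeneity, it suffices to consider unit vectors. For these,
$-\langle u,v\rangle=1-2\|u/2+v/2\|^2$. Now use \eqref{const} with
$u_i=u/2$, $u_j=v/2$ and all other vectors zero.
\end{proof}

\begin{remark}\label{R:two}
Let $m=2$. For unit vectors $u,v$, the expression
$\|tu+(1-t)v\|^2=1-2t(1-t)(1-\langle u,v\rangle)$ is smallest at $t=1/2$.
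Hence \eqref{const} gives the representation
\cite[Proposition~6]{KruTha13}
\[
\hat c=\lim_{\delta\downarrow0}\,\sup\{-\langle u,v\rangle\mid
u\in\hN_{\Omega_1}(\bx,\delta),\ v\in\hN_{\Omega_2}(\bx,\delta),\
\|u\|=\|v\|=1\},
\]
with $\sup\emptyset:=-1$. It is not needed for Theorem~\ref{T}.
\end{remark}

\section{Distance estimates in a Hilbert space}\label{S3}

In infinite dimensions, nearest points need not exist. We use the classical
fact that they exist for a dense set of points \cite{Ste63,Ede68}. For
completeness we include a proof, which is a special case of the construction
of Borwein and Preiss \cite{BorPre87}. When $\dim X<\infty$, the lemma can be
skipped.

\begin{lemma}\label{L:dense}
If $\Omega\subset X$ is nonempty and closed, then
$\{y\in X\mid P_\Omega(y)\ne\emptyset\}$ is dense in $X$.
\end{lemma}

\begin{proof}
Fix $y_1\in X$ and $\varepsilon\in(0,1)$, and put
$\lambda_n:=\varepsilon2^{-n}$. Given $y_n$, choose $\omega_n\in\Omega$ with
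$\|\omega_n-y_n\|^2\le d(y_n,\Omega)^2+\varepsilon8^{-n}$ and set
$y_{n+1}:=(1-\lambda_n)y_n+\lambda_n\omega_n$. Expanding the squares gives
\begin{align*}
\lambda_n\|\omega_{n+1}-\omega_n\|^2
&=\bigl(\|\omega_{n+1}-y_{n+1}\|^2-\|\omega_n-y_{n+1}\|^2\bigr)\\
&\quad+(1-\lambda_n)\bigl(\|\omega_n-y_n\|^2-\|\omega_{n+1}-y_n\|^2\bigr)
\le2\varepsilon8^{-n}.
\end{align*}
Thus $\|\omega_{n+1}-\omega_n\|\le\sqrt2\cdot2^{-n}$, and $(\omega_n)$
converges to some $\omega\in\Omega$. All $\omega_n$, and therefore all $y_n$,
lie in $B_R(y_1)$ with $R:=d(y_1,\Omega)+3$. Hence
$\|y_{n+1}-y_n\|\le2R\lambda_n$, and $(y_n)$ converges to some
$y\in B_{2R\varepsilon}(y_1)$. In the limit, $\|\omega-y\|=d(y,\Omega)$.
\end{proof}

The next lemma is the main step.

\begin{lemma}\label{L:key}
Let $\alpha\ge0$ and $\delta>0$ satisfy \eqref{angle}. If
$x,x^+\in U_\delta(\bx)$ and $x^+\in P_{\Omega_j}(x)$, then
\[
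d(x^+,\Omega_i)\le d(x,\Omega_i)+\alpha\|x^+-x\|
\quad\text{for all } i\ne j.
\]
\end{lemma}

\begin{proof}
Put $h:=x^+-x$ and $f:=d(\cdot,\Omega_i)$. Suppose that $y\in U_\delta(\bx)$
has a nearest point $\omega$ in $\Omega_i$. By \eqref{proj}, we can apply
\eqref{angle} to $u=y-\omega$ and $v=-h$, which gives
$\langle y-\omega,h\rangle\le\alpha\|h\|f(y)$. Since
$f(y+th)\le\|y-\omega+th\|$, it follows that
\begin{equation}\label{square}
f(y+th)^2\le f(y)^2+2t\alpha\|h\|f(y)+t^2\|h\|^2\qquad(t>0).
\end{equation}
Both sides are continuous in $y$, so by Lemma~\ref{L:dense} this holds for
every $y\in U_\delta(\bx)$.

Let $\tau\in(0,1)$ be a point of differentiability of the Lipschitz function
$\varphi(\tau):=f(x+\tau h)$. Taking $y=x+\tau h$ in \eqref{square} and
letting $t\downarrow0$ in the difference quotient, we get
$\varphi(\tau)\varphi'(\tau)\le\alpha\|h\|\varphi(\tau)$. If
$\varphi(\tau)=0$, then $\tau$ minimizes $\varphi$ and $\varphi'(\tau)=0$.
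In either case $\varphi'(\tau)\le\alpha\|h\|$. Integration over $[0,1]$ gives
the assertion.
\end{proof}

\section{Convergence of projection algorithms}\label{S4}

We extend the numbering of the sets periodically: $\Omega_{k+m}:=\Omega_k$.

\begin{definition}
A sequence $(x_k)_{k\ge0}$ is a sequence of \emph{cyclic projections}
(\emph{alternating projections} if $m=2$) if $x_k\in P_{\Omega_k}(x_{k-1})$
for all $k\ge1$. It is a sequence of \emph{averaged projections} if
$x_k\in\frac1m\sum_{i=1}^mP_{\Omega_i}(x_{k-1})$ for all $k\ge1$.
A sequence \emph{converges linearly} to $\tilde x$ \emph{with rate}
$q\in(0,1)$ if $\|x_k-\tilde x\|\le Cq^k$ for some $C$ and all $k$.
\end{definition}

As in \cite{KruTha13}, the results concern any such sequence that exists.

\begin{theorem}\label{T}
Suppose that $\hat c<1/(m-1)$, and let $c\in((m-1)\hat c,1)$ be positive.
Every sequence of cyclic projections with $x_0$ close enough to $\bx$
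converges linearly to a point of $\bigcap_{i=1}^m\Omega_i$ with rate
$q:=c^{1/(m-1)}$, and therefore also with rate $\sqrt[m]{c}$.
\end{theorem}

\begin{proof}
Put $\alpha:=c/(m-1)>\hat c$ and take $\delta$ from Lemma~\ref{L:angle}. Set
\[
s_k:=\|x_k-x_{k-1}\|,\qquad M:=(2/q)^m\|x_0-\bx\|,
\]
and let $x_0$ be so close to $\bx$ that $M<(1-q)\delta$. We show by induction
that
\begin{equation}\label{steps}
s_k\le Mq^k\qquad(k\ge1).
\end{equation}
For $k\le m$, \eqref{proj} gives
$s_k\le\|x_{k-1}-\bx\|\le2^{m}\|x_0-\bx\|=Mq^m\le Mq^k$.

Let $k>m$, and assume \eqref{steps} for all smaller indices. For every $l<k$,
\[
\|x_l-\bx\|\le\|x_0-\bx\|+s_1+\dots+s_l\le M/(1-q)<\delta .
\]
The point $x_{k-m}$ lies in $\Omega_k$, and the next $m-1$ steps are
projections onto the other $m-1$ sets. Applying Lemma~\ref{L:key} to each of
these steps, we obtain
\[
s_k=d(x_{k-1},\Omega_k)\le\alpha\,(s_{k-m+1}+\dots+s_{k-1})
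\le cMq^{k-m+1}=Mq^k .
\]
This proves \eqref{steps}. Hence $(x_k)$ converges to some $\tilde x$, and
$\|x_k-\tilde x\|\le Mq^{k+1}/(1-q)$. Each of the closed sets $\Omega_i$
contains a subsequence of $(x_k)$, and so contains $\tilde x$.
\end{proof}

\begin{remark}
The interval $((m-1)\hat c,1)$ contains numbers $c\le0$ only when $\hat c<0$.
In that case the algorithm terminates after one cycle. Indeed,
Lemmas~\ref{L:angle} and~\ref{L:key} apply with $\alpha=0$. If
$2^m\|x_0-\bx\|<\delta$, then $x_0,\ldots,x_m\in U_\delta(\bx)$ by
\eqref{proj}, and $d(x_m,\Omega_i)\le d(x_i,\Omega_i)=0$ for $i=1,\ldots,m$.
\end{remark}

For two sets, Theorem~\ref{T} gives the rate which was obtained in
\cite{LewLukMal09} under the assumption that both sets are super-regular.

\begin{corollary}\label{C:alt}
Let $m=2$ and $\max\{\hat c,0\}<c<1$. Every sequence of alternating
projections with $x_0$ close enough to $\bx$ converges linearly with rate $c$
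to a point of $\Omega_1\cap\Omega_2$.
\end{corollary}

The threshold $\hat c$ in this corollary cannot be lowered.

\begin{example}\label{E}
Take two lines through $\bx=0$ in $\R^2$ at an angle $\theta\in(0,\pi/2)$.
By Remark~\ref{R:two}, $\hat c=\cos\theta$. Alternating projections satisfy
$\|x_{k+1}\|=\hat c\,\|x_k\|$ for all $k\ge1$.\hfill$\triangle$
\end{example}

\begin{remark}\label{R:gap}
Theorem~\ref{T} contains \cite[Theorem~3]{KruTha13}. The latter asserts the
rate $\sqrt[m]{c}$ under the same conditions on $\hat c$ and $c$, assuming in
addition that $\Omega_1$ is super-regular at $\bx$ and that
\begin{equation}\label{extra}
s_{km+i}\le s_{km+2}\qquad(k\ge0,\ i=3,\ldots,m+1).
\end{equation}
In its induction step and in its Cauchy estimate, the proof in the arXiv
version of \cite{KruTha13} also uses $s_{km+2}\le s_{km+1}$. For $m=2$ and
$k\ge1$ this is automatic, but for $m\ge3$ it can fail. For instance, let
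$\Omega_1=\R^2$, let $\Omega_2,\Omega_3$ be the lines of Example~\ref{E} with
$\cos\theta<1/2$, and let $0\ne x_0\in\Omega_3$. Then $\hat c=\cos\theta$,
the set $\Omega_1$ is convex and hence super-regular, and \eqref{extra}
holds, while $s_{3k+1}=0<s_{3k+2}$ for all $k$. By Theorem~\ref{T}, the
statement in \cite{KruTha13} is nevertheless correct.
\end{remark}

The usual passage to the product space, as in \cite{LewLukMal09,KruTha13},
recovers the linear convergence of averaged projections, which is due to
Lewis et al.\ \cite[Theorem~7.3]{LewLukMal09}.

\begin{corollary}
Suppose that $1-\hat\eta^2/m<\rho<1$. Every sequence of averaged projections
with $x_0$ close enough to $\bx$ converges linearly with rate $\rho$ to a
point of $\bigcap_{i=1}^m\Omega_i$.
\end{corollary}

\begin{proof}
In the Hilbert space $X^m$, consider
$\Omega:=\Omega_1\times\dots\times\Omega_m$ and the diagonal
$L:=\{(x,\ldots,x)\mid x\in X\}$. Projection onto $\Omega$ acts
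componentwise, and projection onto $L$ averages the components. Thus one
averaged step amounts to two alternating steps for $\{\Omega,L\}$.

Let $0<\beta<\hat\eta$, and let $u=(u_1,\ldots,u_m)$ be a unit normal to
$\Omega$ at a point close enough to $(\bx,\ldots,\bx)$. Each $u_i$ is normal
to $\Omega_i$ at the corresponding component of that point. By \eqref{const},
\[
\|P_L(u)\|^2=\frac1m\Bigl\|\sum_{i=1}^m u_i\Bigr\|^2
\ge\frac{\beta^2}{m}\Bigl(\sum_{i=1}^m\|u_i\|\Bigr)^2\ge\frac{\beta^2}{m}.
\]
Every unit normal $v$ to $L$ lies in $L^\perp$, so
$-\langle u,v\rangle\le(1-\beta^2/m)^{1/2}$. By Remark~\ref{R:two}, the
constant $\hat c$ of $\{\Omega,L\}$ at $(\bx,\ldots,\bx)$ is at most
$(1-\hat\eta^2/m)^{1/2}$. Apply Corollary~\ref{C:alt} with $c=\sqrt\rho$.
\end{proof}

\end{document}
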